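# An Approximation Scheme for Capacity Expansion in Large Smoothed Residency Markets with Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies where to place $B$ extra seats in a residency match with $D$ residents and $H\le D$ hospitals so that deferred acceptance gives the smallest total rank. The problem is inapproximable in the worst case. We give an approximation scheme for markets in which hospital priorities are arbitrary and only the residents' lists are random.

The lists are independent. They either follow unknown resident-specific Plackett–Luce laws with all weights $O(1/H)$, or have bounded length and follow known laws whose entries after the first are suitably spread out. The market must also have slack: a rejected resident has a constant chance of next naming an unenvied hospital or ending her list.

For each fixed $\varepsilon>0$, the method runs in polynomial time and respects stability and the budget exactly. With high probability it obtains a $1-\varepsilon$ fraction of the best possible reduction in total rank for the realized lists, less $O(H\log D)$. For the second class of lists, the exponent of the running time must grow with $1/\varepsilon$ under randomized Gap-ETH.

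## 1 Introduction

This paper studies how a planner should distribute a limited number of additional seats when the match is computed by deferred acceptance (DA) [Gale and Shapley, 1962]. An extra seat never hurts a resident, but its value is hard to read off. The resident who takes it leaves a vacancy, the person who fills that vacancy leaves another, and the chains started by different seats interfere.

Bobbio et al. [2021] posed the problem of minimizing the residents' total rank and gave integer programs and heuristics for it. Bobbio et al. [2022] showed that it is hard to approximate even within a polynomial factor. Nevertheless, Abe, Komiyama and Iwasaki [2022] found nearly optimal expansions for randomly generated lists by Monte Carlo tree search. Their guarantees need either the whole exponentially large tree or a confidence-bound assumption that, as they note, is not met until the tree is fully developed. Their experiments raise a basic question: does randomness in the residents' lists make capacity expansion provably tractable?

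We answer yes for two broad classes of lists, provided the market has slack. Hospital priorities can be chosen by an adversary who knows the law of every resident's list. For fixed parameters of the class and fixed $\varepsilon$, a polynomial-time method achieves, with high probability,

$$\text{reduction in total rank}\ \ge\ (1-\varepsilon)\cdot\text{optimal reduction}-O(H\log D)$$

(Theorem 6). The benchmark is the optimum for the realized lists. For Plackett–Luce lists the method does not need to know the weights.

In these markets, the total rank is within $1+\varepsilon$ of optimal once $D$ exceeds a sufficiently large multiple of $H\log D$. If $B$ does too and there are no hospital-wise limits, the reduction itself is within $1-\varepsilon$ of optimal (Corollary 7). The markets covered are still combinatorially rich: those with short lists encode maximum coverage, which gives a lower bound on the running time (Proposition 9).

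The method builds on exhaustive sampling and linearization for dense optimization problems [Arora et al., 1999], and on Maurey's sparsification argument [Pisier, 1981], used algorithmically by Barman [2015]. A direct dense approximation would misplace $\varepsilon D$ residents, which can far exceed both the budget and the optimal reduction. We therefore decompose the *change* in demand so that each hospital's influence is charged to the residents it newly admits. This makes the error proportional to the optimal reduction. A bound on vacancy chains, uniform over all expansions, then lets us restore the budget. The cutoff description is that of Azevedo and Leshno [2016]. The idea that spare seats end chains quickly goes back to Immorlica and Mahdian [2005] and Kojima and Pathak [2009].

Other work changes capacities to obtain efficient or perfect matchings [Afacan et al., 2024; Chen and Csáji, 2023] or to match prescribed pairs [Gokhale et al., 2024]. Balasundaram et al. [2025] approximate the cost of matching every resident. Bazotte et al. [2025] treat uncertain preferences by stochastic programming. We know of no earlier approximation scheme for the total-rank problem that allows arbitrary priorities and a growing number of hospitals.

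## 2 Problem Setup

There are $D$ residents and a set $\mathcal H$ of $H$ hospitals. Hospital $h$ has a quota $q_h\in\mathbb N=\{0,1,\dots\}$ and a strict priority order, in which resident $d$ has position $\mathrm{rank}_h(d)$. Each resident has a list of distinct hospitals. The list is followed by a dummy hospital $\bot$ of unlimited capacity, which stands for being unmatched. Given an integer budget $B$ and integer limits $b_h$, the allowed expansions are

$$\Theta=\Big\{t\in\mathbb N^{\mathcal H}:\ t_h\le b_h\ \text{for all }h,\ \ \sum_h t_h\le B\Big\}.$$

Run resident-proposing DA with quotas $q+t$, and let $V(t)$ be the sum of the positions of the residents' matches in their own lists. Positions start at 1. Put

$$V^*=\min_{t\in\Theta}V(t),\qquad \mathrm{gain}(t)=V(0)-V(t),\qquad \mathrm{OPT}=V(0)-V^*.$$

**Proposition 1** (Worst-case hardness [Bobbio et al., 2022]). For any $\varepsilon>0$, $V^*$ cannot be approximated in polynomial time within $(D/2)^{(1-\varepsilon)/2}$ unless P = NP.

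From now on $2\le H\le D$ and $\Lambda=H\ln D$. The priorities are fixed first, and the lists are then drawn independently. A *prefix* for $d$ is a sequence $\sigma$ of real hospitals with which her list starts with probability $P_d(\sigma)>0$. We write $P_d(g\mid\sigma)$ for the probability that the next entry is $g\in\mathcal H\cup\{\bot\}$. Let $\kappa\ge1$.

**Definition 1** (Diffuse laws). The laws $(P_d)$ are *$\kappa$-diffuse* if there is a probability vector $\pi$ on $\mathcal H$ with $P_d(h\mid\sigma)\le\kappa\pi_h$ for all residents $d$, hospitals $h$ and nonempty prefixes $\sigma$.

Our results hold under either of the following assumptions.

**Assumption 1** (Unknown Plackett–Luce laws). Resident $d$ has weights $0<w_{dh}\le\kappa/H$ that sum to 1. She ranks all hospitals by drawing them without replacement, proportionally to these weights. The method is not given the weights.

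**Assumption 2** (Known laws on short lists). Lists contain at most $L$ hospitals, and their laws are $\kappa$-diffuse and given to the method.

Assumption 1 covers adversarial utilities in $[0,1]$ perturbed by independent Gumbel noise of scale $s$, with $\kappa=e^{1/s}$. Assumption 2 allows arbitrary first choices, arbitrarily unequal popularities $\pi$, and dependence among the entries of a list.

**Definition 2** (Slack). A set $U\subseteq\mathcal H$ is *$\kappa$-absorbing* if $P_d(U\cup\{\bot\}\mid\sigma)\ge1/\kappa$ for every $d$ and every nonempty prefix $\sigma$ disjoint from $U$. A hospital is *unenvied* if no resident prefers it to her DA match at $t=0$. The realized market has *$\kappa$-slack* if its unenvied hospitals form a $\kappa$-absorbing set.

Supersets of a $\kappa$-absorbing set are $\kappa$-absorbing.

**Remark 1** (When slack holds). If each list ends after each entry with probability at least $1/\kappa$, the market always has $\kappa$-slack. Under Assumption 1, $U$ is $\kappa$-absorbing whenever $w_d(U)\ge1/\kappa$ for all $d$. For example, suppose that $w_{dh}\ge1/(\kappa H)$, $q_h\le\kappa D/H$ and $\sum_hq_h\ge(1+1/\kappa)D$. Then at least $H/\kappa^2$ hospitals have a vacancy, so the market has $\kappa^3$-slack.

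We work with cutoff vectors $c\in\{0,\dots,D\}^{\mathcal H}$. Hospital $h$ *admits* $d$ under $c$ if $\mathrm{rank}_h(d)\le c_h$, and $\bot$ admits everyone. Each resident takes the first entry of her list that admits her. Let $\tau_d(c)$ be its position, let $R(c)=\sum_d\tau_d(c)$, and let $n_h(c)$ be the number of residents at $h$. Write $U(c)=\{h:c_h=D\}$, and call $c$ *$t$-feasible* if $n(c)\le q+t$. The following facts are standard.

**Proposition 2** (Cutoff adjustment). Start from $c$. While some hospital has $n_h>q_h+t_h$, lower its cutoff by one. The process ends at the greatest $t$-feasible vector $a\le c$, and

$$n_h(a)\ge\min\{n_h(c),\,q_h+t_h\}\quad\text{for all }h.$$

If $a_h<c_h$, then $n_h(a)=q_h+t_h$. Started from $(D,\dots,D)$, the process ends at a vector $c(t)$ that induces the DA matching.

*Proof.* Lowering the cutoff of $h$ reduces its load by at most one and reduces no other load. This gives both claims about loads. Let $e$ be a $t$-feasible vector below the current one. If they agree at $h$, the current load of $h$ is at most $n_h(e)$, so $h$ is not lowered. Thus the process stays above $e$.

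The matching of $c(t)$ is stable, because cutoffs respect priorities and every hospital outside $U(c(t))$ is full. Every stable matching is induced by a $t$-feasible vector: use the position of each hospital's worst assignee, or 0 if it has none. Hence $c(t)$ induces the resident-optimal stable matching. ∎

Put $c^0=c(0)$, so that $c(t)\ge c^0$ for all $t$. The set $U(c^0)$ is exactly the set of unenvied hospitals. Indeed, a hospital that admits everyone is unenvied. If $c^0_h<D$, raising $c^0_h$ by one must change the matching, by maximality, so $h$ is envied.

For $a\le c$, define

$$G(a,c)=R(a)-R(c),\qquad N(a,c)=n(c)-n(a),\qquad \Delta=(G,N)\in\mathbb R^{H+1}.$$

We omit the first argument when $a=c^0$. With $x^+=\max\{x,0\}$, the *overflow* of $v\in\mathbb R^{\mathcal H}$ is

$$\mathrm{ov}(v)=\max\Big\{\sum_hv_h^+-B,\ \sum_h(v_h-b_h)^+\Big\}.$$

It is nonnegative, nondecreasing, and 1-Lipschitz in $\|\cdot\|_1$. For an integer vector $v$, any $t\in\Theta$ of largest sum subject to $t\le v^+$ satisfies

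$$\sum_h(v_h-t_h)^+=\mathrm{ov}(v).\tag{1}$$

The plan is to find cutoffs $c\ge c^0$ with large $G(c)$ and small $\mathrm{ov}(N(c))$, and to let DA remove the remaining overflow.

## 3 Method

After computing $c^0$, the method takes four steps.

**Modeling:** It replaces each resident by a diffuse law on short lists.

**Branching:** It enumerates a tree of depth four, whose edges guess aggregate effects of an optimal expansion.

**Rollout:** At each leaf, a linear program and independent rounding produce cutoffs $c\ge c^0$.

**Scoring:** It computes $v=N(c)$ in the actual market, chooses $t$ as in (1), and runs DA.

It also tries $t=0$ and, if it lies in $\Theta$, the smallest expansion that gives everyone her first choice. It returns the best expansion seen.

Below, $C$ denotes a quantity bounded by a polynomial in the parameters of the statement at hand, with accuracies entering through their reciprocals. It is independent of $D$, $H$ and $B$, and may change from line to line. Running times suppress a polynomial in the bit length of the input numbers.

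### 3.1 Model of the market

A *model* is a $\rho$-diffuse family $(\hat P_d)$ of laws on lists of at most $\ell$ hospitals, where $\rho,\ell\ge1$. We write $\hat G,\hat N,\hat\Delta$ for the expectations of $G,N,\Delta$ under the model, with both cutoff vectors held fixed.

Fix an accuracy $0<\eta\le1/(2\kappa)$. Under Assumption 2, take $\hat P=P$. Under Assumption 1, put $\beta=\eta/22$ and $\delta=1/(2\kappa)$. Let $\ell$ be the least positive integer with

$$\sum_{k>\ell}k^2(1-\delta)^{k-2}\le\beta\delta,$$

so that $\ell=O(\kappa\log(\kappa/\eta))$, and put $\gamma=\beta/(8\ell\kappa)$.

If $H<4\ell/\gamma$, we solve the problem exactly by trying the at most $(D+1)^H$ expansions with entries at most $D$. Otherwise, let $\hat P_d$ be uniform on the ordered $\ell$-tuples of distinct hospitals among the first $T=\lfloor\gamma H\rfloor$ entries of the actual list of $d$. Since $T-\ell\ge\gamma H/2$, this model is $(2/\gamma)$-diffuse.

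**Proposition 3** (Short chains and accuracy of the model). Under either assumption, with probability at least $1-1/(4D)$, all pairs $a\le c$ for which $U(a)$ is $\kappa$-absorbing satisfy

$$G(a,c)\le3\kappa\,\|N(a,c)^+\|_1+C\Lambda\tag{2}$$

and, whenever a model is built,

$$\|\hat\Delta(a,c)-\Delta(a,c)\|_1\le\eta\,G(a,c)+C\Lambda.\tag{3}$$

The proof is in Appendix A.

### 3.2 Tree representation of the cutoff space

In this subsection, probabilities and prefixes refer to the model. A suitable $\pi$ can be computed from the maxima of $\hat P_d(h\mid\sigma)$. By averaging it with the uniform vector and doubling $\rho$, we may assume $\pi_h\ge1/(2H)$. We also set $\pi_\bot=1$. The index $g$ ranges over $\mathcal H\cup\{\bot\}$, so $\sum_g\pi_g=2$.

**Levels.** Resident $d$ *reaches* $g$ under $c$ if $g$ is on her list and no earlier entry admits her. Let $\alpha_{dg}(c)$ be the probability of this event. The *mass* of raising the cutoff of $h$ to $z$ is

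$$m_h(z)=\sum_{d:\ c_h^0<\mathrm{rank}_h(d)\le z}\alpha_{dh}(c^0).$$

Fix a search accuracy $\xi\in(0,1)$, and put $J=\lceil\xi^{-2}\rceil$ and $r=\lceil(J+2)/\xi\rceil^2$. For a scale $M\ge1$, let $u_h=\xi M\pi_h$. The cutoff $c_h^j$ of *level* $j\in\mathbb N$ is the largest $z\in\{c_h^0,\dots,D\}$ with $m_h(z)\le ju_h$.

An *option* is a pair $(h,j)$ whose *size* $ju_h$ is at most $2M$. There are $O(H^2/\xi)$ options. Write $m_{hj}=m_h(c_h^j)$, and let $x^j_{dh}$ indicate that $h$ admits $d$ at level $j$.

**Continuation probabilities.** For a nonempty prefix $\sigma$, let $\varphi_{d\sigma g}(c)$ be the probability, given $\sigma$, that $g$ appears later and that no entry strictly between $\sigma$ and $g$ admits $d$ under $c$. Diffuseness gives $0\le\varphi_{d\sigma g}(c)\le\ell\rho\pi_g$. If $x$ is the array of admission indicators of $c$, then $\varphi(c)=\mathcal T_x\varphi(c)$, where

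$$(\mathcal T_x\psi)_{d\sigma g}=\hat P_d(g\mid\sigma)+\sum_h\hat P_d(h\mid\sigma)(1-x_{dh})\,\psi_{d,\sigma h,g}.\tag{4}$$

Terms of probability zero are omitted here and below.

**Outflows.** The outflow from $g$ at level $i$ is

$$F(c)(g,i)=\sum_d\big(\alpha_{dg}(c^0)-\alpha_{dg}(c)\big),$$

where $d$ ranges over the residents that $g$ admits at level $i$. If $i=\infty$ or $g=\bot$, these are all residents. For $c\ge c^0$, the outflow is nonnegative and nondecreasing in $i$. We measure such tables by

$$\|F\|=\sum_g\ \max_{i\in\{0,\dots,J,\infty\}}|F(g,i)|.$$

For an array $\psi$ and an option $(h,j)$, put

$$O_{hj}[\psi](g,i)=\sum_d\sum_\sigma\hat P_d(\sigma)\,x^j_{dh}\,\psi_{d\sigma g}.$$

Here $d$ ranges as in $F(c)(g,i)$. The prefix $\sigma$ ends at $h$ and contains no hospital that admits $d$ under $c^0$. The coefficients of $\psi$ sum to at most $m_{hj}$, so

$$|O_{hj}[\psi](g,i)|\le m_{hj}\max_{d,\sigma}|\psi_{d\sigma g}|.\tag{5}$$

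**Proposition 4** (Decomposition). Every $c\ge c^0$ satisfies

$$\sum_hm_h(c_h)\le\hat G(c)=\sum_gF(c)(g,\infty).$$

If $c$ is given by levels $(j_h)$, then

$$\hat N_h(c)=m_{hj_h}-F(c)(h,j_h),\qquad F(c)=\sum_hO_{hj_h}[\varphi(c)].$$

*Proof.* A resident's rank is the number of entries she reaches, which gives the formula for $\hat G$. A newly admitting hospital that she reaches under $c^0$ has a position in $[\tau_d(c),\tau_d(c^0))$, which gives the inequality. The expected load of $h$ is the sum of $\alpha_{dh}(c)$ over the residents it admits. Subtracting the same sum for $c^0$ gives the formula for $\hat N_h$.

Finally, $d$ reaches $g$ under $c^0$ but not under $c$ exactly when no earlier entry admits her under $c^0$ and some earlier entry admits her under $c$. Split this event according to the prefix that ends at the *last* such entry. This gives the formula for $F$. ∎

**The tree.** Draw $h_1,\dots,h_K$ independently from $\pi$, where $K=\lceil C_0\ell^5\rho^4\xi^{-2}\ln D\rceil$ and $C_0$ is a large absolute constant. The four layers branch as follows.

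1. Choose a scale $M\in\{1,2,4,\dots\}$ with $M\le2\ell D$.

2. Choose levels $i_1,\dots,i_K\in\mathbb N$ with sum at most $16K/\xi$. Starting from the longest prefixes, define
$$\psi_{d\sigma g}=\min\Big\{\ell\rho\pi_g,\ \hat P_d(g\mid\sigma)+\frac1K\sum_{k=1}^K\frac{\hat P_d(h_k\mid\sigma)}{\pi_{h_k}}\big(1-x^{i_k}_{dh_k}\big)\psi_{d,\sigma h_k,g}\Big\}.\tag{6}$$

3. Choose a multiset $\mathcal S$ of at most $r$ options of positive size. Define
$$\tilde F=\frac{2M}r\sum_{(h,j)\in\mathcal S}\frac{O_{hj}[\psi]}{ju_h},\qquad v_{hj}=m_{hj}-\tilde F(h,\min\{j,J\}).$$

4. Choose at most $2r$ options at distinct hospitals, and call them *fixed*.

The second layer has at most $2^{17K/\xi}$ branches, so the tree has at most $D^C$ leaves.

**The rollout.** At a leaf we look for a probability distribution $(y_{hj})_j$ on the options of each hospital. Fixed options get probability 1. All other options of size greater than $M/r$ get probability 0. With $x_{dh}(y)=\sum_jy_{hj}x^j_{dh}$, we minimize

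$$\max\Big\{\sum_{h,j}y_{hj}v_{hj}^+-B,\ \sum_{h,j}y_{hj}(v_{hj}-b_h)^+\Big\}$$

subject to

$$\sum_{h,j}y_{hj}\,ju_h\le2M,\tag{7}$$

$$|(\mathcal T_{x(y)}\psi-\psi)_{d\sigma g}|\le2\xi\pi_g\quad\text{for all }d,\sigma,g,\tag{8}$$

$$\Big\|\sum_{h,j}y_{hj}O_{hj}[\psi]-\tilde F\Big\|\le2\ell\rho\xi M.\tag{9}$$

Since $\psi$ and $\tilde F$ are constants at the leaf, this is a linear program of size at most $D^C$. If it is feasible, we draw the level of each hospital independently from an optimal $y$ and output the resulting cutoffs. We make $\lceil\log_2(4D)\rceil$ independent passes, each with a fresh sample and tree.

### 3.3 Guarantee of the method

The tree has polynomial size, yet it can imitate any given cutoff vector.

**Proposition 5** (A good leaf). Fix a model and $c^\circ\ge c^0$. With probability at least $1-1/(4D)$, some rollout outputs a vector $c\ge c^0$ for which both

$$\hat G(c^\circ)-\hat G(c)\qquad\text{and}\qquad\mathrm{ov}(\hat N(c))-\mathrm{ov}(\hat N(c^\circ))$$

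are at most $C_1\ell\rho\xi\,(\hat G(c^\circ)+1)$, where $C_1$ is an absolute constant.

The proof is in Appendix B.

**Theorem 6** (Approximation scheme). Suppose that Assumption 1 or Assumption 2 holds, and let $\varepsilon\in(0,1)$. There are choices of $\eta$ and $\xi$, and a number $C$ polynomial in $\kappa$ and $1/\varepsilon$ (and in $L$ under Assumption 2), with the following property. For all priorities, quotas, limits and budgets, the method runs in time $D^C$ and returns some $t\in\Theta$. With probability at least $1-1/D$ over the lists and its own randomness, if the market has $\kappa$-slack, then

$$\mathrm{gain}(t)\ge(1-\varepsilon)\,\mathrm{OPT}-C\,H\ln D.$$

The proof is in Appendix C.

**Remark 2** (Anytime use). The planner need not know $\kappa$. She can run the method with $\kappa=1/\varepsilon=p$ for $p=2,3,\dots$ and keep the best expansion. Whenever she stops, she holds an allowed expansion and an exactly stable matching. Once $p$ is at least the true parameter, the guarantee applies with $\varepsilon=1/p$.

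## 4 Evaluation

This section evaluates the method analytically. We first identify when the additive term can be dropped.

**Corollary 7** (Multiplicative guarantees). In the setting of Theorem 6, with a larger polynomial $C$, the following can be ensured with probability at least $1-1/D$. If the market has $\kappa$-slack, then

1. $V(t)\le(1+\varepsilon)V^*$, provided $D\ge CH\ln D$;
2. $\mathrm{gain}(t)\ge(1-\varepsilon)\mathrm{OPT}$, provided $B\ge CH\ln D$ and $b_h=B$ for all $h$.

*Proof.* Run the method with accuracy $\varepsilon/(6\kappa)$. Inequality (2) holds on the event used to prove Theorem 6, and gives $\mathrm{OPT}\le3\kappa D+C\Lambda$. Hence $V(t)-V^*\le\varepsilon D/2+C\Lambda$. Since $V^*\ge D$, the first claim follows.

If some allowed expansion gives everyone her first choice, the method is exact. Otherwise, add seats one at a time, each at the first choice of a resident who does not have it. Each seat makes the previous matching unstable and hurts nobody, so it lowers $V$ by at least one. Thus $\mathrm{OPT}\ge B$, and the second claim follows. ∎

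For example, the second claim applies for large $D$ when $H\approx D^{0.5}$ and $B\approx D^{0.6}$. The budget is then a vanishing fraction of the market, and there are $\exp(\Omega(\sqrt D))$ expansions.

The synthetic markets of Abe et al. [2022] have exactly as many regular seats as residents. Such a market need not have slack. With comparable weights and quotas, a budget proportional to $D$ can create it.

**Corollary 8** (Balanced markets). Suppose that Assumption 1 holds, that $w_{dh}\ge1/(\kappa H)$, $q_h\le\kappa D/H$ and $b_h=B$ for all $d$ and $h$, and that

$$\sum_hq_h\ge D,\qquad\sum_hq_h+B\ge(1+1/\kappa)D.$$

There is a $C$ polynomial in $\kappa$ and $1/\varepsilon$ such that, if $D\ge CH\ln D$, some $t\in\Theta$ with $V(t)\le(1+\varepsilon)V^*$ can be found in time $D^C$ with probability at least $1-1/D$.

The proof is in Appendix D. Finally, under Assumption 2 neither diffuseness nor a growing exponent can be avoided.

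**Proposition 9** (Limits). Consider markets with known laws, $L=2$, 2-slack, $b_h=B$ and $H\le D^{1/4}$. Consider the task of returning, with probability at least $3/4$, some $t\in\Theta$ with

$$\mathrm{gain}(t)\ge(1-\varepsilon)\mathrm{OPT}-\sqrt D.$$

1. Without a bound on diffuseness, no polynomial-time algorithm does this for $\varepsilon=1/200$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
2. For 2-diffuse laws, no algorithm does this in time $f(\varepsilon)D^{o(1/\varepsilon)}$ for any function $f$, unless the randomized Gap Exponential Time Hypothesis (Gap-ETH) fails.

The proof is in Appendix E.

## 5 Conclusion

This paper shows that, in large markets with slack, sufficiently spread-out randomness in the residents' lists makes capacity expansion approximable to any fixed accuracy, whatever the hospitals' priorities. The exponent is large, so the result establishes tractability and is not yet a practical replacement for tree search. Future work includes (1) removing the additive term $H\ln D$, (2) handling short lists with unknown laws, and (3) treating exactly balanced markets with small budgets.

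## Appendix A: Proof of Proposition 3

Let $\beta=\eta/22$. Call a pair $a\le c$ *admissible* if $U(a)$ is $\kappa$-absorbing. This property does not depend on the drawn lists. The symbols $\mathbb E$ and $\Pr$ refer to the true laws.

**A concentration bound.** Let $X_d$ be independent real variables with $\mathbb E[X_d^2e^{|X_d|/A}]\le A\mu_d$. Use $e^x\le1+x+x^2e^{|x|}/2$ and apply Markov's inequality to $\exp(\frac\beta A\sum_dX_d)$. For every $s>0$ this gives

$$\Pr\Big[\sum_d(X_d-\mathbb EX_d)>\beta\sum_d\mu_d+As/\beta\Big]\le e^{-s}.$$

Now suppose that each admissible pair has independent vectors $Z_d\in\mathbb R^{H+1}$ with

$$\mathbb E\big[\|Z_d\|_1^2\,e^{\|Z_d\|_1/A}\big]\le A\mu_d.\tag{10}$$

There are at most $(D+1)^{2H}$ pairs, and $\|\cdot\|_1$ is a maximum of $2^{H+1}$ linear forms. A union bound shows that, with probability at least $1-1/(8D)$, all admissible pairs satisfy

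$$\Big\|\sum_d(Z_d-\mathbb EZ_d)\Big\|_1\le\beta\sum_d\mu_d+O(A\Lambda/\beta).\tag{11}$$

**The actual market.** Fix an admissible pair. Let $Y_d=\tau_d(a)-\tau_d(c)\ge0$, and let $Z_d$ be the contribution of $d$ to $\Delta(a,c)$. Then $\|Z_d\|_1\le3Y_d$.

For $k\ge1$, the event $Y_d\ge k$ is a disjoint union of events of the form "the list starts with $\sigma$". Here $\sigma$ has length $\tau_d(c)+k-1\ge1$ and is disjoint from $U(a)$. Given such a prefix, the next entry lies in $U(a)\cup\{\bot\}$ with probability at least $1/\kappa$, and in that case $Y_d=k$. Therefore

$$\Pr[Y_d\ge k]\le(1-1/\kappa)^{k-1}\Pr[Y_d\ge1],\tag{12}$$

$$\Pr\big[Y_d\ge1\text{ and }d\text{ is matched in }U(a)\cup\{\bot\}\text{ under }a\big]\ge\mathbb EY_d/\kappa.\tag{13}$$

By (12), for $A\ge6\kappa$ the left side of (10) is at most

$$9\Pr[Y_d\ge1]\sum_{k\ge1}k^2e^{k/(2\kappa)}e^{-(k-1)/\kappa}=O(\kappa^3)\,\mathbb EY_d.$$

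So (10) holds with $\mu_d=\mathbb EY_d$ and $A=O(\kappa^3)$. On the event of (11), all admissible pairs satisfy

$$\|\Delta-\mathbb E\Delta\|_1\le\beta\,\mathbb EG+C\Lambda.\tag{14}$$

When the cutoffs rise from $a$ to $c$, every resident who moves goes to a real hospital outside $U(a)$. Thus $\sum_{h\notin U(a)}N_h$ counts the residents for whom the event in (13) occurs. By (13) and (14),

$$\mathbb EG/\kappa\le\|(\mathbb EN)^+\|_1\le\|N^+\|_1+\beta\,\mathbb EG+C\Lambda.$$

Since $\beta\le1/(2\kappa)$, we get $\mathbb EG\le2\kappa\|N^+\|_1+C\Lambda$. By (14), $G\le\frac32\mathbb EG+C\Lambda$, which proves (2).

Inequality (14) also gives $\mathbb EG\le2G+C\Lambda$. Under Assumption 2 we have $\hat\Delta=\mathbb E\Delta$, so (3) follows. Under Assumption 1, it suffices to show that, with probability at least $1-1/(8D)$, all admissible pairs satisfy

$$\|\hat\Delta-\mathbb E\Delta\|_1\le10\beta\,\mathbb EG+C\Lambda.\tag{15}$$

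Indeed, (14) and (15) then give (3), because $22\beta=\eta$. We prove (15) in three steps.

**Truncating the lists.** We have $H\ge4\ell/\gamma\ge2\kappa$, so every weight is at most $1/2$. If some $h\notin U(a)$ exists, absorption at the prefix $(h)$ gives $w_d(U(a))\ge(1-w_{dh})/\kappa\ge\delta$. Otherwise $w_d(U(a))=1$.

Let $S_d$ be the set of hospitals that admit $d$ under $c$ but not under $a$. Considering her first entry shows that $\mathbb EY_d\ge w_d(S_d)$. After any prefix disjoint from $U(a)$, including the empty one, the next entry avoids $U(a)$ with probability at most $1-\delta$. It lies in $S_d$ with probability at most $w_d(S_d)/\delta$.

If $\tau_d(a)=k$ and $Y_d\ge1$, then the first $k-1$ entries avoid $U(a)$ and one of them lies in $S_d$. Hence

$$\mathbb E\big[Y_d\mathbf 1\{\tau_d(a)>\ell\}\big]\le\frac{w_d(S_d)}\delta\sum_{k>\ell}k^2(1-\delta)^{k-2}\le\beta\,\mathbb EY_d.$$

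Let $Y_d'$ and $Z_d'$ be the values of $Y_d$ and $Z_d$ when the list is cut after $\ell$ hospitals. Then $Y'_d\le Y_d$, and $Z'_d=Z_d$ if $\tau_d(a)\le\ell$. It follows that

$$\|\mathbb EZ'_d-\mathbb EZ_d\|_1\le6\beta\,\mathbb EY_d.\tag{16}$$

**The bias of the model.** Fix distinct hospitals $\sigma=(g_1,\dots,g_\ell)$ and distinct positions $p_1,\dots,p_\ell\le T$. Consider the probability that the list of $d$ has $g_i$ at position $p_i$ for every $i$.

During the first $T$ draws, the remaining weight lies in $[1-\kappa\gamma,1]$. At step $p_i$, the conditional probability of drawing $g_i$ is therefore between $w_{dg_i}$ and $w_{dg_i}/(1-\kappa\gamma)$. At every other step, the conditional probability of drawing a member of $\sigma$ is at most $2\ell\kappa/H$. So the probability in question lies between

$$(1-2\ell\kappa\gamma)\prod_iw_{dg_i}\qquad\text{and}\qquad(1-\kappa\gamma)^{-\ell}\prod_iw_{dg_i}.$$

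Now $\mathbb E\hat P_d(\sigma)$ is the average of these probabilities over all choices of positions, while $P_d(\sigma)$ is the one with $p_i=i$. Our choice of $\gamma$ gives $|\mathbb E\hat P_d(\sigma)-P_d(\sigma)|\le\beta P_d(\sigma)$.

Let $\hat Y_d$ and $\hat Z_d$ be the contributions of $d$ to $\hat G$ and $\hat\Delta$. Summing over $\sigma$ yields

$$\|\mathbb E\hat Z_d-\mathbb EZ'_d\|_1\le3\beta\,\mathbb EY_d,\qquad\mathbb E\hat Y_d\le2\,\mathbb EY_d.\tag{17}$$

**The fluctuation of the model.** The vectors $\hat Z_d$ are independent, and $\|\hat Z_d\|_1\le3\hat Y_d\le3\ell$. By (17), they satisfy (10) with $A=50\ell$ and $\mu_d=\mathbb EY_d$. Adding (11), (16) and (17) gives (15). ∎

## Appendix B: Proof of Proposition 5

It suffices to show that one pass succeeds with probability at least $1/2$. Let $M$ be the least power of two that is at least $\max\{1,\hat G(c^\circ)\}$. Then $M\le2\ell D$ and $M\le2(\hat G(c^\circ)+1)$. Put $\theta=\ell\rho\xi M$. We show that both errors are $O(\theta)$, with absolute constants.

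**Rounding the target to levels.** Let $j_h^*=\lceil m_h(c^\circ_h)/u_h\rceil$, and let $c^*\ge c^\circ$ be the cutoffs of these levels. By Proposition 4,

$$\sum_hj_h^*u_h\le\hat G(c^\circ)+\xi M\le2M,\qquad\text{so}\qquad\sum_hj_h^*\pi_h\le2/\xi.\tag{18}$$

Consider a resident whose match differs between $c^\circ$ and $c^*$. Under $c^0$ she reaches a hospital that admits her under $c^*$ but not under $c^\circ$. The expected number of such residents is at most $\sum_h(m_h(c^*_h)-m_h(c^\circ_h))\le\xi M$. Each changes $\Delta$ by at most $\ell+2$ in norm, so

$$\|\hat\Delta(c^*)-\hat\Delta(c^\circ)\|_1\le3\theta.\tag{19}$$

**The second layer.** By (18) and Markov's inequality, $i_k=j^*_{h_k}$ is an allowed branch with probability at least $7/8$. Write $\varphi^*=\varphi(c^*)$.

Substitute $\varphi^*$ for $\psi$ in the sample average in (6). Its terms are then independent and lie in $[0,\ell\rho^2\pi_g]$, and their mean is the sum in (4). There are $D^{O(\ell)}$ triples $(d,\sigma,g)$. By Hoeffding's inequality and the choice of $K$, with probability at least $7/8$ both of the following hold for every triple:

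- this sample average is within $\xi\pi_g/(3\ell)$ of its mean;
- $\frac1K\sum_k\hat P_d(h_k\mid\sigma)/\pi_{h_k}\le1+1/\ell$.

Assume that all of this happens, which has probability at least $3/4$, and follow that branch. Let $e_p$ be the maximum of $|\psi_{d\sigma g}-\varphi^*_{d\sigma g}|/\pi_g$ over prefixes of length $p$. Taking the minimum in (6) cannot increase the error. Hence $e_\ell=0$ and $e_p\le\xi/(3\ell)+(1+1/\ell)e_{p+1}$. Since $(1+1/\ell)^\ell<3$,

$$|\psi_{d\sigma g}-\varphi^*_{d\sigma g}|\le\xi\pi_g\quad\text{for all }d,\sigma,g.\tag{20}$$

**The third layer.** Form $\mathcal S$ by $r$ independent trials. Each trial picks $(h,j_h^*)$ with probability $j_h^*u_h/(2M)$, and nothing with the remaining probability. Options of level 0 have zero mass, so the mean of $\tilde F$ is $\sum_hO_{hj_h^*}[\psi]$.

By (5), each entry $\tilde F(g,i)$ is an average of $r$ independent terms in $[0,2\ell\rho M\pi_g]$. Its standard deviation is at most $\ell\rho M\pi_g/\sqrt r$. Summing over $g$ and the $J+2$ indices $i$ shows that some $\mathcal S$ satisfies

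$$\Big\|\sum_hO_{hj_h^*}[\psi]-\tilde F\Big\|\le\frac{2(J+2)\ell\rho M}{\sqrt r}\le2\theta.\tag{21}$$

Follow that branch. Proposition 4, together with (5), (18) and (20), gives

$$\|F(c^*)-\tilde F\|\le4\xi M+2\theta\le6\theta.\tag{22}$$

**The fourth layer and the value of the program.** Fix the options $(h,j_h^*)$ of size greater than $M/r$. By (18), there are at most $2r$ of them.

The integral solution $y^*$ that selects the levels $j^*$ is feasible at this leaf. Constraints (7) and (9) follow from (18) and (21). Constraint (8) follows from (20) and $\varphi^*=\mathcal T_{x(y^*)}\varphi^*$, because the coefficients of $\psi$ in (4) are nonnegative and sum to at most one.

By Proposition 4, (5) and (18), $F(c^*)(h,\infty)\le2\ell\rho M\pi_h$. Hence

$$v_{hj_h^*}\le\hat N_h(c^*)+\max_{i\le J}|(F(c^*)-\tilde F)(h,i)|+2\ell\rho M\pi_h\mathbf 1\{j_h^*>J\}.$$

By (18), the hospitals with $j_h^*>J$ have total $\pi$-weight at most $2\xi$. The optimal value $\lambda$ of the program therefore satisfies

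$$\lambda\le\mathrm{ov}\big((v_{hj_h^*})_h\big)\le\mathrm{ov}(\hat N(c^*))+10\theta.\tag{23}$$

**The mean of the rollout.** Let $y$ be the optimal solution used, let $(j_h)$ be the drawn levels, and let $c$ be their cutoffs. Expectations now refer to this draw. Put $\bar\varphi=\mathbb E\varphi(c)$.

Since a list never repeats a hospital, $\varphi_{d\sigma g}(c)$ does not depend on the levels of the hospitals in $\sigma$. Independence of the levels thus gives

$$\bar\varphi=\mathcal T_{x(y)}\bar\varphi,\qquad\mathbb EF(c)=\sum_{h,j}y_{hj}O_{hj}[\bar\varphi].$$

By (8) and backward induction on the length of $\sigma$, we have $|\bar\varphi_{d\sigma g}-\psi_{d\sigma g}|\le2\ell\xi\pi_g$. Then (5), (7) and (9) give

$$\|\mathbb EF(c)-\tilde F\|\le8\ell\xi M+2\theta\le10\theta.\tag{24}$$

**The variance of the rollout.** Suppose that only the level of $h$ changes, from $j$ to $j'$. Whether $d$ reaches $g$ can change only if $h$ admits her at exactly one of these levels, she reaches $h$ under $c^0$, and $g$ comes later in her list. Given her list up to $h$, the last event has probability at most $\ell\rho\pi_g$. So $F(c)(g,i)$ changes by at most $\ell\rho\pi_g|m_{hj}-m_{hj'}|$.

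For a hospital without a fixed option, $m_{hj_h}\le M/r$ always holds. By (7), the sum of $\mathbb Em_{hj_h}^2$ over these hospitals is at most $2M^2/r$. The other levels are deterministic.

The Efron–Stein inequality [Boucheron et al., 2013] states that $\operatorname{Var}f\le\frac12\sum_h\mathbb E(f-f^{(h)})^2$, where $f^{(h)}$ is obtained by redrawing the $h$th independent input. It gives

$$\operatorname{Var}F(c)(g,i)\le(\ell\rho\pi_g)^2\cdot2M^2/r,$$

and hence

$$\mathbb E\|F(c)-\mathbb EF(c)\|\le2(J+2)\ell\rho M\sqrt{2/r}\le3\theta.\tag{25}$$

Let $v=(v_{hj_h})_h$. Since $\tilde F\ge0$, the two sums in $\mathrm{ov}(v)$ have independent terms lying between 0 and $m_{hj_h}$. Each sum thus has variance at most $2M^2/r$. Their means are the two sums in the objective of the program, so

$$\mathbb E(\mathrm{ov}(v)-\lambda)^+\le2M\sqrt{2/r}\le\theta.\tag{26}$$

**Conclusion.** By (24)–(26) and Markov's inequality, with probability at least $3/4$,

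$$\|F(c)-\tilde F\|+(\mathrm{ov}(v)-\lambda)^+\le56\theta.$$

Assume this. By Proposition 4 and (22),

$$\hat G(c)\ge\hat G(c^*)-\|F(c)-F(c^*)\|\ge\hat G(c^*)-62\theta.$$

Outflows are nondecreasing in the level, so $\hat N_h(c)\le m_{hj_h}-F(c)(h,\min\{j_h,J\})$. With (23), this gives

$$\mathrm{ov}(\hat N(c))\le\mathrm{ov}(v)+\|F(c)-\tilde F\|\le\mathrm{ov}(\hat N(c^*))+66\theta.$$

By (19), replacing $c^*$ with $c^\circ$ costs at most $3\theta$ more. The pass succeeds with probability at least $(3/4)^2>1/2$. ∎

## Appendix C: Proof of Theorem 6

Put $\eta=\varepsilon/(16\kappa)$. If Section 3.1 calls for exhaustive search, the output is optimal. Otherwise, put $\xi=\eta/(C_1\ell\rho)$. The numbers $\ell$, $\rho$ and $1/\xi$ are polynomially bounded in the parameters of the theorem, so the running time is $D^C$.

Let $t^*$ be optimal and $c^\circ=c(t^*)$. The randomness of the search is independent of the lists, so Proposition 5 applies to $c^\circ$ after conditioning on them. The conclusions of Propositions 3 and 5 both hold with probability at least $1-1/(2D)$. Assume them, and assume that the market has $\kappa$-slack. Then $U(a)\supseteq U(c^0)$ is $\kappa$-absorbing for every $a\ge c^0$, so (2) and (3) apply whenever $c^0\le a\le c$.

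**The optimum has no overflow.** If $c^0_h<D$, then $n_h(c^0)=q_h$, so $N_h(c^\circ)\le t_h^*$. If $c^0_h=D$, nobody moves to $h$, so $N_h(c^\circ)\le0$. Thus $\mathrm{ov}(N(c^\circ))=0$, while $G(c^\circ)=\mathrm{OPT}$. By (3),

$$|\hat G(c^\circ)-\mathrm{OPT}|+\mathrm{ov}(\hat N(c^\circ))\le\eta\,\mathrm{OPT}+C\Lambda.$$

**A rollout is almost as good.** Proposition 5 gives an output $c$ with

$$\hat G(c)\ge(1-3\eta)\mathrm{OPT}-C\Lambda,\qquad\mathrm{ov}(\hat N(c))\le3\eta\,\mathrm{OPT}+C\Lambda.$$

Applying (3) to $c$ yields

$$G(c)\ge(1-4\eta)\mathrm{OPT}-C\Lambda,\qquad\mathrm{ov}(N(c))\le3\eta\,\mathrm{OPT}+\eta\,G(c)+C\Lambda.\tag{27}$$

**Removing the overflow is cheap.** Let $t$ be chosen from $N(c)$ as in (1). Run the process of Proposition 2 from $c$ with quotas $q+t$, and let $a$ be its endpoint. Since $c^0\le c$ is $t$-feasible, $a\ge c^0$. Since $n(c^0)\le q$,

$$N_h(a,c)^+\le(n_h(c)-q_h-t_h)^+\le(N_h(c)-t_h)^+.$$

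By (1) and (2), $R(a)-R(c)\le3\kappa\,\mathrm{ov}(N(c))+C\Lambda$. Also $V(t)\le R(a)$, because $a\le c(t)$. Together with (27), this gives

$$\mathrm{gain}(t)\ge(1-3\kappa\eta)G(c)-9\kappa\eta\,\mathrm{OPT}-C\Lambda\ge(1-16\kappa\eta)\mathrm{OPT}-C\Lambda.$$

The method returns an expansion at least as good as $t$. ∎

## Appendix D: Proof of Corollary 8

We may assume that no allowed expansion gives everyone her first choice. In particular, $B<D$. Under the weight bounds, any set of at least $pH$ hospitals is $(\kappa/p)$-absorbing.

If $B\le D/(2\kappa)$, at least $D/(2\kappa)$ regular seats are empty. Then at least $H/(2\kappa^2)$ hospitals are unenvied, and Corollary 7 applies with parameter $2\kappa^3$.

Otherwise, put $\zeta=\varepsilon/(48\kappa^3)$, and give every hospital $z=\lfloor\zeta B/H\rfloor$ seats. Since $D\ge CH\ln D$, we have $\zeta B/2\le zH\le\zeta B$. The remaining budget is $B'=B-zH\ge B/2$.

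The new market has quotas at most $2\kappa D/H$ and at least $\zeta D/(4\kappa)$ empty seats. It therefore has $(8\kappa^3/\zeta)$-slack. Corollary 7 solves it, with budget $B'$, within a factor $1+\varepsilon/4$. It remains to compare its optimum with $V^*$.

Let $t^*$ be optimal in the original market and let $c=c(t^*)$. We may replace $t^*$ by $(n(c)-q)^+$, which leaves $c(t^*)$ unchanged. Then $\sum_ht_h^*=B$, since otherwise another seat would lower $V$, as in the proof of Corollary 7.

Choose $t'\le t^*$ with sum $B'$. The process of Proposition 2, started from $c$ with quotas $q+t'$, ends at $a=c(t')$. It gives $\|N(a,c)^+\|_1\le zH\le\zeta D$.

Under $a$, every hospital with $t'_h>0$ is full, and at least $B'\ge D/(4\kappa)$ seats are empty. These seats belong to hospitals of quota at most $\kappa D/H$. Hence $|U(a)|\ge H/(4\kappa^2)$, and $U(a)$ is $4\kappa^3$-absorbing. Inequality (2), with parameter $4\kappa^3$, gives

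$$V(t')\le V^*+12\kappa^3\zeta D+C\Lambda\le(1+\varepsilon/2)V^*.$$

The expansion $t'$ is allowed in the new market, where the additional $z$ seats per hospital can only help. Finally, $(1+\varepsilon/4)(1+\varepsilon/2)\le1+\varepsilon$, and the failure probability is at most $1/(2D)+1/(4D)$. ∎

## Appendix E: Proof of Proposition 9

We reduce from the following gap problem. Given subsets $S_1,\dots,S_\nu$ of a universe of size $\mu$ and an integer $k\le\nu$, decide whether some $k$ sets cover the universe or every $k$ sets cover at most $2\mu/3$ elements. We use two known results.

- The problem is NP-hard even when all sets have size $\mu/k$ [Feige, 1998].
- Under randomized Gap-ETH, it has no algorithm with running time $f(k)(\nu+\mu)^{o(k)}$ [Manurangsi, 2020].

Take $s=\mu/k$ in the first case and $s=\mu$ in the second. Put $W=10^6(\nu+\mu)^4$ and $B=8ksW$.

**The market.** Each set $S_i$ has a hospital $i$ of quota 0. Each element $g$ has a hospital $g$ of quota $W\,|\{i:g\in S_i\}|$. There are three kinds of residents.

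- Each $i$ has $6sW$ *plain* residents, whose list is $(i)$.
- Each $i$ has $2sW$ *linked* residents. Such a resident has list $(i,g)$ with probability $1/(2s)$ for each $g\in S_i$, and list $(i)$ otherwise.
- Each $g$ has $W$ residents whose list is $(g)$.

Hospital $i$ ranks its plain residents above its linked residents. All other priorities are arbitrary.

After every entry, a list ends with probability at least $1/2$, so the market has 2-slack. If $s=\mu$, the laws are 2-diffuse, with $\pi$ uniform on the element hospitals. Also $W\le D\le9\nu\mu W$, so $H=\nu+\mu\le D^{1/4}$.

Let $X_{ig}$ count the residents with list $(i,g)$. For $g\in S_i$, it has mean $W$ and variance at most $W$. By Chebyshev's inequality, with probability at least $0.99$, each such $X_{ig}$ and each sum $\sum_iX_{ig}$ is within $W/100$ of its mean. Assume this. At $t=0$, each element hospital then rejects between $0.99W$ and $1.01W$ residents.

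**The gap.** The total rank is $D$ plus the number of rejections. If $k$ sets cover the universe, give $8sW$ seats to each of them. This removes $B$ rejections at set hospitals and at least $0.99W$ at every element hospital. So

$$\mathrm{OPT}\ge B+0.99\mu W.$$

Now suppose that every $k$ sets cover at most $2\mu/3$ elements, and let $t\in\Theta$. Only the hospitals in $I=\{i:t_i>6sW\}$ accept linked residents, and $|I|<4k/3$. These sets cover at most $8\mu/9$ elements. This is immediate if $|I|\le k$, and otherwise follows by averaging over the $k$-subsets of $I$.

At a set hospital or an uncovered element hospital, rejections fall by at most its own number of extra seats. At a covered element hospital they fall by at most $1.01W$. Hence

$$\mathrm{gain}(t)\le B+1.01\cdot\tfrac89\mu W<B+0.9\mu W.$$

Set $\varepsilon=\mu/(200ks)$. Since $ks\ge\mu$, we have $\varepsilon(B+0.99\mu W)\le0.045\mu W$. Also $\sqrt D\le0.003\mu W$. When a cover exists, the assumed algorithm therefore achieves a gain of at least $B+0.94\mu W$.

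Running DA on its output decides the gap problem with probability at least $0.74$. In the first case $\varepsilon=1/200$, and in the second $\varepsilon=1/(200k)$. In both, $D$ is bounded by a fixed polynomial in $\nu+\mu$, so the two claims follow. ∎
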